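# Tight $\epsilon^{-7/4}$ complexity of Peaceman–Rachford splitting SQP for nonconvex composite optimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting sequential quadratic programming (SQP) methods minimize $f(x)+g(Ax)$ by using the Hessians of $f$ and $g$ separately. Their known complexity for reaching an $\epsilon$-stationary point is $\mathcal O(\epsilon^{-2})$, the same as that of gradient descent. We assume that both Hessians are Lipschitz, that $\nabla g$ is Lipschitz, and that the objective is bounded below. We show that a proximal Peaceman–Rachford splitting (PRS) SQP iteration with acceleration factor one and two equal, large dual ascent steps produces an $\epsilon$-stationary average of iterates in $\mathcal O(\epsilon^{-7/4})$ iterations. The bound has no logarithmic factor and does not involve the size of $\nabla^2f$. It is optimal among splitting methods satisfying a linear-span condition, even if they may do unlimited work on each block. When $A$ is injective and $\nabla f$ is Lipschitz, the unmodified algorithm of Jin, Ma and Jian attains $\mathcal O(\epsilon^{-15/8})$ with constant parameters tuned to $\epsilon$. Conversely, with constant parameters, exact Hessians, unit steps and a penalty dominating the curvature of $g$, every stable version of that algorithm with a nonpositive dual stepsize needs $\Omega(\epsilon^{-2})$ iterations.

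## 1 Introduction

We study the problem
$$\min_x\ F(x):=f(x)+g(Ax),\tag{1}$$
where $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$ are twice differentiable and possibly nonconvex, and $A\in\mathbb R^{n_2\times n_1}$. If $\nabla^2F$ is Lipschitz, the cubically regularized Newton method finds a point with $\|\nabla F\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [1]. Each iteration, however, involves the coupled matrix $\nabla^2f+A^\top\nabla^2g\,A$. Splitting methods avoid this matrix. They work with the equivalent problem
$$\min_{x,y}\{f(x)+g(y),\ \text{s.t. } Ax=y\}\tag{2}$$
and its augmented Lagrangian function
$$L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^\top(Ax-y)+\tfrac\beta2\|Ax-y\|^2 .$$

Jin, Ma and Jian [2] proposed a splitting SQP method for (2) with an extrapolation step in each block and two dual updates, each of which may be an ascent or a descent step. They proved convergence under a boundedness assumption and conditions on the parameters, and they observed numerically that both features affect the speed. Their theory does not quantify a gain from either feature. Two questions follow:

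- Can the extrapolation and the dual updates provably improve the complexity, and which dual directions do so?
- How much of the efficiency of Newton's method survives when the two Hessians are used separately?

We first review the two lines of work on which the answers build.

### 1.1 Peaceman–Rachford splitting SQP methods

The PRS method [3, 4] updates the multiplier after each primal block, whereas the alternating direction method of multipliers (ADMM) updates it once per iteration. Nonconvex analyses of these methods, such as [5, 6], bound a squared residual by the one-step decrease of a merit function. This type of argument gives the order $\epsilon^{-2}$. The same order is known, under additional assumptions, for splitting SQP methods [7, 8] and for dual descent methods [9].

With exact Hessians, the algorithm of [2], called HAP-PRS-SQP, reads
$$\begin{cases}
x_{k+1}=x_k-t_k^x(1+\alpha)(\mathcal H_k^x)^{-1}\nabla_xL_\beta(x_k,y_k,\lambda_k),\\
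\lambda_{k+\frac12}=\lambda_k-r\beta(Ax_{k+1}-y_k),\\
y_{k+1}=y_k-t_k^y(1+\alpha)(\mathcal H_k^y)^{-1}\nabla_yL_\beta(x_{k+1},y_k,\lambda_{k+\frac12}),\\
\lambda_{k+1}=\lambda_{k+\frac12}-s\beta(Ax_{k+1}-y_{k+1}),
\end{cases}\tag{3}$$
where $\mathcal H_k^x=\nabla^2f(x_k)+\beta A^\top A+\ell I$ and $\mathcal H_k^y=\nabla^2g(y_k)+(\beta+\sigma)I$. The parameters satisfy $\ell,\sigma>0$, $r+s\neq0$, $\rho\in(0,1)$ and $-1<\alpha<1/\rho-1$. Each stepsize $t$ is found by backtracking from $1$ until the step $td$ reduces $L_\beta$ by at least $\rho t\,d^\top\mathcal Hd$. The factor $1+\alpha$ is an over-relaxation parameter in the sense of Young [10].

### 1.2 Accelerated methods for nonconvex problems

When both $\nabla F$ and $\nabla^2F$ are Lipschitz, momentum methods reach the order $\epsilon^{-7/4}$. This was first proved up to logarithms [11, 12] and then, with restarts, without them [13, 14]. The heavy-ball differential equation has the same rate [15], and restart-free algorithms are now available [16, 17]. Zhou [18] proved the matching lower bound for deterministic first-order methods; see [19] for randomized ones.

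The iteration bounds of these algorithms grow with the Lipschitz constant of the full gradient $\nabla F$. Adil, Bullins, Sidford and Zhang [20] replaced that constant by the error of an approximate Hessian. Applied to (1) with the approximation $\nabla^2f$, their method gives the bound (4) below multiplied by a polylogarithmic factor. It uses restarts, eigendecompositions and negative curvature steps, and it also economizes on Hessian evaluations. It is the closest earlier result that we know.

### 1.3 Contributions

Let $\|A\|\le1$ and $\|\nabla^2g\|\le L$, let both Hessians be $M$-Lipschitz, and let $\Delta$ bound the initial optimality gap. For small $\epsilon$ we prove the following.

**Optimal acceleration.** Algorithm 1 is (3) with $\alpha=1$, unit steps, and $r=s$ of order $\epsilon^{-1/4}$, together with safeguards that adjust $r,s,\ell,\sigma$ when the steps are long. A weighted average of its iterates is $\epsilon$-stationary after
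$$\mathcal O\big(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big)\tag{4}$$
iterations (Theorem 2). No convexity, no bound on $\nabla^2f$ and no boundedness of the iterates is assumed. The result also holds when $g$ is linearized, so it removes the logarithmic factors of [20] for problem (1). To our knowledge, it is the first bound below $\epsilon^{-2}$ for an ADMM, PRS or splitting SQP iteration on this class.

**Acceleration of the unmodified algorithm.** If $A$ is injective and $\nabla f$ is Lipschitz, then HAP-PRS-SQP itself, with suitable constant parameters and an averaged output, needs $\mathcal O(\epsilon^{-15/8})$ iterations (Theorem 3).

**The cost of splitting.** In high dimension, no splitting method satisfying a span condition improves on (4) by more than a constant factor (Theorem 4). The class allows exact block Newton and proximal steps, which first-order lower bounds do not cover. Separating the Hessians therefore changes the optimal exponent from $3/2$ to $7/4$.

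**The dual direction.** Consider (3) with unit steps, constant parameters and $\beta\ge L$. If it is stable on two quadratic test problems, then $r+s>0$, and it needs $\Omega(\min\{1,|r-s|/(r+s)\}L\Delta\epsilon^{-2})$ iterations (Theorem 5). In this family, acceleration thus requires two nearly equal ascent steps.

Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norms. We write $w=(x,y,\lambda)$.

**Lemma 1** ([1]). *If $\nabla^2h$ is $M$-Lipschitz, then for all $u,d$,*
$$\|\nabla h(u+d)-\nabla h(u)-\nabla^2h(u)d\|\le\tfrac M2\|d\|^2,$$
$$\big|h(u+d)-h(u)-\nabla h(u)^\top d-\tfrac12d^\top\nabla^2h(u)d\big|\le\tfrac M6\|d\|^3 .$$

Evaluating the gradient at an average of iterates is a device of [13, 14, 15]. We use it in the following form.

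**Lemma 2.** *Let $\nabla^2h$ be $M$-Lipschitz, and let $\hat u=\sum_kp_ku_k$ be a convex combination of points at mutual distance at most $S$. Then $\|\nabla h(\hat u)-\sum_kp_k\nabla h(u_k)\|\le MS^2/2$.*

*Proof.* Expand each $\nabla h(u_k)$ at $\hat u$ by Lemma 1. The linear terms average to zero, and $\|u_k-\hat u\|\le S$. ∎

**Definition 1.** A point $w$ is a KKT point of (2) if $\nabla f(x)=A^\top\lambda$, $\nabla g(y)=-\lambda$ and $Ax=y$. A point $x$ is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

If $x$ is $\epsilon$-stationary, then $(x,Ax,-\nabla g(Ax))$ satisfies the first KKT equation to accuracy $\epsilon$ and the other two exactly.

**Assumption 1.** There are $L,M,\Delta>0$ such that:

(i) $\nabla^2f$ and $\nabla^2g$ are $M$-Lipschitz;

(ii) $\|A\|\le1$, and $\|\nabla^2g(y)\|\le L$ for all $y$;

(iii) $F(x_0)-\inf F\le\Delta$.

The condition $\|A\|\le1$ is a normalization, since $A$ and $g$ can be replaced by $A/\|A\|$ and $g(\|A\|\,\cdot)$. We put
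$$\bar\epsilon=\min\{L^2/M,\ \Delta^{2/3}M^{1/3}\}.$$

## 3 Algorithm design

Fix $\beta\ge16L$ and an integer $K\ge10$, and set $\mu=\beta/K$. Define the residuals
$$e_k=Ax_k-y_k,\qquad e_{k+\frac12}=Ax_{k+1}-y_k,\qquad \xi_k=\beta^{-1}(\lambda_k+\nabla g(y_k)).$$

**$x$-subproblem:** Find $\tilde x_{k+1}$ such that
$$\begin{gathered}\nabla_xL_\beta(w_k)+\big(\nabla^2f(x_k)+\beta A^\top A+\ell_kI\big)(\tilde x_{k+1}-x_k)=0,\\ \ell_k=2\max\{\mu,M\|\tilde x_{k+1}-x_k\|\}.\end{gathered}\tag{5}$$
Any solution may be used. A solution exists because (5) is the stationarity condition, in $u=\tilde x_{k+1}-x_k$, of the coercive function
$$\nabla_xL_\beta(w_k)^\top u+\tfrac12u^\top(\nabla^2f(x_k)+\beta A^\top A)u+\int_0^{\|u\|}2\max\{\mu,Mt\}\,t\,dt .\tag{6}$$
The acceleration step with $\alpha=1$ gives $x_{k+1}=2\tilde x_{k+1}-x_k$.

**First dual update:** Set
$$\omega_k=\|e_{k+\frac12}\|+\|\xi_k\|,\qquad \mu_k=\max\{\mu,3M\omega_k\},\qquad r_k=\frac{\beta}{8\mu_k},\qquad \sigma_k=r_k\beta+2\mu_k,\tag{7}$$
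and $\lambda_{k+\frac12}=\lambda_k-r_k\beta e_{k+\frac12}$.

**$y$-subproblem:** Let $G_k$ be one of two models of $g$:

- (Q) the second-order Taylor polynomial of $g$ at $y_k$;
- (L) the first-order Taylor polynomial of $g$ at $Ax_{k+1}$.

Solve the strongly convex quadratic program
$$\tilde y_{k+1}=\arg\min_y\Big\{G_k(y)+\lambda_{k+\frac12}^\top y+\tfrac\beta2\|Ax_{k+1}-y\|^2+\tfrac{\sigma_k}2\|y-y_k\|^2\Big\},\tag{8}$$
and set $y_{k+1}=2\tilde y_{k+1}-y_k$.

**Second dual update:** With the same stepsize, set $\lambda_{k+1}=\lambda_{k+\frac12}-r_k\beta e_{k+1}$.

**Output:** A *window* is a set $J=\{j,\dots,j+2K-1\}$, where $j$ is a multiple of $2K$. Its average is
$$\hat x=\sum_{k\in J}p_k\tilde x_{k+1},\qquad p_{j+i}=\frac{\min\{i,2K-i\}}{K^2}\quad(0\le i\le2K).\tag{9}$$
These weights sum to one.

> **Algorithm 1** (PRS-SQP with symmetric dual ascent)
>
> **Step 0. (Initialization)** Given $x_0$, $\epsilon$, $\beta$ and $K$, set $y_0=Ax_0$, $\lambda_0=-\nabla g(y_0)$ and $k=0$.
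>
> **Step 1. ($x$-subproblem)** Solve (5) and set $x_{k+1}=2\tilde x_{k+1}-x_k$.
>
> **Step 2. (First dual update)** Compute (7) and $\lambda_{k+\frac12}$.
>
> **Step 3. ($y$-subproblem)** Solve (8) and set $y_{k+1}=2\tilde y_{k+1}-y_k$.
>
> **Step 4. (Second dual update)** Compute $\lambda_{k+1}$.
>
> **Step 5. (Termination check)** If $k$ ends a window whose average satisfies $\|\nabla F(\hat x)\|\le\epsilon$, return $\hat x$. Otherwise increase $k$ by one and go to Step 1.

**Remark 1.** (i) Call iteration $k$ *nominal* if $\ell_k=2\mu$ and $\mu_k=\mu$. With model (Q) and nonsingular $\mathcal H_k^x$, a nominal iteration is exactly (3) with unit steps and
$$\alpha=1,\qquad r=s=K/8,\qquad \ell=2\beta/K,\qquad \sigma=r\beta+2\beta/K.\tag{10}$$
In general, (5) is a cubic regularization subproblem as in [1], for the $x$-block alone.

(ii) The parameters are chosen so that very little is dissipated. With $\alpha=1$, each primal step changes the quadratic model of $L_\beta$ only through its proximal term. The large part $r_k\beta$ of $\sigma_k$ then cancels exactly against the two dual updates.

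(iii) The averages are used only in Step 5. The iteration is never restarted.

## 4 Convergence analysis

Assumption 1 holds throughout this section, and either model may be used unless stated otherwise. Write
$$d_k^x=x_{k+1}-x_k,\qquad d_k^y=y_{k+1}-y_k,\qquad d_k^\xi=\xi_{k+1}-\xi_k,$$
$$v_k=\big(\|d_k^x\|^2+\|d_k^y\|^2+\|d_k^\xi\|^2\big)^{1/2},$$
$$\bar e_k=\tfrac12(e_{k+\frac12}+e_{k+1})=Ax_{k+1}-\tilde y_{k+1},\qquad \bar\xi_k=\tfrac12(\xi_k+\xi_{k+1}).$$
Thus $e_{k+\frac12}=\bar e_k+\frac12d_k^y$ and $e_{k+1}=\bar e_k-\frac12d_k^y$. Our merit function penalizes a dual residual, as in the exact augmented Lagrangians of Di Pillo and Grippo [21]:
$$\hat L_\beta(w)=L_\beta(w)+\beta^{-1}\|\lambda+\nabla g(y)\|^2 .$$
Step 0 gives $\hat L_\beta(w_0)=F(x_0)$.

**Lemma 3.** *For any $w$, with $e=Ax-y$ and $\xi=\beta^{-1}(\lambda+\nabla g(y))$,*
$$\hat L_\beta(w)\ge F(x)+\tfrac\beta{16}(\|e\|+\|\xi\|)^2 .$$

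*Proof.* We have $g(y)\ge g(Ax)-\nabla g(y)^\top e-\frac L2\|e\|^2$ and $L\le\beta/16$. Hence
$$\hat L_\beta(w)\ge F(x)+\beta\big(\tfrac{15}{32}\|e\|^2-\|e\|\|\xi\|+\|\xi\|^2\big).$$
The claim follows because the form $\frac{13}{32}p^2-\frac98pq+\frac{15}{16}q^2$ is positive definite. ∎

The next lemma describes Steps 2–4.

**Lemma 4.** *Let $a=\|d_k^y\|$, $b=\|d_k^\xi\|$, $\delta_k=\beta^{-1}(\nabla g(y_{k+1})-\nabla g(y_k))$ and $g_k=\nabla G_k(\tilde y_{k+1})$. Then*
$$\beta\bar e_k=4\mu_k(\delta_k-d_k^\xi),\qquad\|\delta_k\|\le a/16,\tag{11}$$
$$\beta\bar\xi_k=\beta\bar e_k-\zeta_k\quad\text{with}\quad\|\zeta_k\|\le\mu_k\big(\tfrac54a+\tfrac14b\big),\tag{12}$$
$$g(y_{k+1})-g(y_k)-g_k^\top d_k^y\le\mu_k\big(\tfrac16a^2+\tfrac14ab\big).\tag{13}$$

*Proof.* The two dual updates give $\lambda_{k+1}-\lambda_k=-2r_k\beta\bar e_k$. Therefore $d_k^\xi=\delta_k-2r_k\bar e_k$. This is the identity in (11), because $2r_k=\beta/(4\mu_k)$. The bound on $\delta_k$ follows from $L\le\beta/16$.

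The optimality condition of (8) is
$$g_k+\lambda_{k+\frac12}-\beta\bar e_k+\tfrac{\sigma_k}2d_k^y=0.\tag{14}$$
Substituting $\lambda_{k+\frac12}=\lambda_k-r_k\beta(\bar e_k+\frac12d_k^y)$ and the value of $\sigma_k$ yields
$$g_k+\lambda_k-(1+r_k)\beta\bar e_k+\mu_kd_k^y=0.\tag{15}$$
Equivalently,
$$\big(\tfrac12(1+r_k)\beta+\mu_k\big)d_k^y=(1+r_k)\beta e_{k+\frac12}-\beta\xi_k-(g_k-\nabla g(y_k)).$$
For both models, $\|g_k-\nabla g(y_k)\|\le L(a/2+\|e_{k+\frac12}\|)$. Dividing by $(1+r_k)\beta$ gives $a/2\le\omega_k+(a/2+\omega_k)/16$. Hence $a\le3\omega_k$, and by (7),
$$Ma\le\mu_k.\tag{16}$$

Put $\bar g=\frac12(\nabla g(y_k)+\nabla g(y_{k+1}))$. Then $\beta\bar\xi_k=\bar g+\lambda_k-r_k\beta\bar e_k$. By (15), the identity in (12) holds with $\zeta_k=\mu_kd_k^y+g_k-\bar g$.

For model (Q), $g_k=\nabla g(y_k)+\frac12\nabla^2g(y_k)d_k^y$. Lemma 1 bounds $\|g_k-\bar g\|$ by $Ma^2/4$ and the left side of (13) by $Ma^3/6$. With (16), this proves (12) and (13).

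For model (L), $g_k=\nabla g(\tilde y_{k+1}+\bar e_k)$, so (11) gives
$$\|g_k-\nabla g(\tilde y_{k+1})\|\le L\|\bar e_k\|\le\mu_k\big(\tfrac1{64}a+\tfrac14b\big).$$
Lemma 1, applied at the midpoint $\tilde y_{k+1}$ with $d=\pm\frac12d_k^y$, gives
$$\|\nabla g(\tilde y_{k+1})-\bar g\|\le\tfrac M8a^2,\qquad g(y_{k+1})-g(y_k)-\nabla g(\tilde y_{k+1})^\top d_k^y\le\tfrac M{24}a^3 .$$
Since $\frac18+\frac1{64}\le\frac14$ and $\frac1{24}+\frac1{64}\le\frac16$, (12) and (13) follow from (16) again. ∎

We now show that the merit function decreases, however large the dual stepsizes are.

**Lemma 5.** *For every $k$,*
$$\hat L_\beta(x_{k+1},y_k,\lambda_k)\le\hat L_\beta(w_k)-\tfrac{\ell_k}3\|d_k^x\|^2,\tag{17}$$
$$\hat L_\beta(w_{k+1})\le\hat L_\beta(w_k)-\tfrac\mu8v_k^2.\tag{18}$$
*Consequently $\sum_kv_k^2\le8\Delta/\mu$.*

*Proof.* Step 1 leaves the last term of $\hat L_\beta$ unchanged. Multiply the equation in (5) by $d_k^x=2(\tilde x_{k+1}-x_k)$ and apply Lemma 1 to $L_\beta(\cdot,y_k,\lambda_k)$. The change in $L_\beta$ is then at most $-\frac{\ell_k}2\|d_k^x\|^2+\frac M6\|d_k^x\|^3$. Since $M\|d_k^x\|\le\ell_k$, (17) follows.

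For Steps 2–4 we use the notation of Lemma 4. The two dual updates increase $L_\beta$ by
$$r_k\beta\big(\|e_{k+\frac12}\|^2+\|e_{k+1}\|^2\big)=2r_k\beta\|\bar e_k\|^2+\tfrac{r_k\beta}2a^2.\tag{19}$$
By (14), Step 3 changes $L_\beta$ by
$$g(y_{k+1})-g(y_k)+(\lambda_{k+\frac12}-\beta\bar e_k)^\top d_k^y=\big[g(y_{k+1})-g(y_k)-g_k^\top d_k^y\big]-\big(\tfrac{r_k\beta}2+\mu_k\big)a^2.\tag{20}$$
By (12), the last term of $\hat L_\beta$ changes by
$$2\beta\bar\xi_k^\top d_k^\xi=2\beta\bar e_k^\top d_k^\xi-2\zeta_k^\top d_k^\xi.\tag{21}$$

Add (19)–(21). The terms $\pm\frac{r_k\beta}2a^2$ cancel. By (11), the terms containing $\bar e_k$ sum to
$$\beta\bar e_k^\top(2r_k\bar e_k+2d_k^\xi)=4\mu_k(\delta_k-d_k^\xi)^\top(\delta_k+d_k^\xi)\le\mu_k\big(\tfrac1{64}a^2-4b^2\big).$$
Using also (12) and (13), we find that Steps 2–4 change $\hat L_\beta$ by at most
$$-\mu_k\big(\tfrac{157}{192}a^2-\tfrac{11}4ab+\tfrac72b^2\big)\le-\mu_k\big(\tfrac3{16}a^2+\tfrac12b^2\big),$$
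where we used $\frac{11}4ab\le\frac{121}{192}a^2+3b^2$. Together with (17), $\ell_k\ge2\mu$ and $\mu_k\ge\mu$, this proves (18). Summing (18) and applying Lemma 3 gives the last claim. ∎

Short steps switch the safeguards off and make all residuals small.

**Lemma 6.** *If $Mv_k\le\mu/6$, then iteration $k$ is nominal, and*
$$\|\bar e_k\|\le\frac{5v_k}K,\qquad\|\bar\xi_k\|\le\frac{5v_k}K,\qquad\|e_{k+1}\|+\|\xi_{k+1}\|\le2v_k.\tag{22}$$
*Moreover,*
$$\nabla f(\tilde x_{k+1})+A^\top\nabla g(y_k)=\beta A^\top\big[\xi_k-(A\tilde x_{k+1}-y_k)\big]+\eta_k,\qquad\|\eta_k\|\le2\mu v_k.\tag{23}$$

*Proof.* By (11), (12) and the Cauchy–Schwarz inequality,
$$\beta\|\bar e_k\|\le\mu_k\big(\tfrac14a+4b\big)\le5\mu_kv_k,\qquad\beta\|\bar\xi_k\|\le\mu_k\big(\tfrac32a+\tfrac{17}4b\big)\le5\mu_kv_k .$$
Hence both $\omega_k$ and $\|e_{k+1}\|+\|\xi_{k+1}\|$ are at most
$$\|\bar e_k\|+\|\bar\xi_k\|+\tfrac12(a+b)\le(1+10\mu_k/\beta)v_k .$$
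If $\mu_k>\mu$, then
$$\mu_k=3M\omega_k\le\tfrac\mu2+\tfrac5K\mu_k<\mu_k,$$
which is impossible. So $\mu_k=\mu$, and (22) follows from $K\ge10$. Also $M\|d_k^x\|\le\mu/6$ gives $\ell_k=2\mu$.

Equation (5) now takes the form (23) with
$$\eta_k=-\mu d_k^x+\nabla f(\tilde x_{k+1})-\nabla f(x_k)-\nabla^2f(x_k)(\tilde x_{k+1}-x_k).$$
Lemma 1 gives $\|\eta_k\|\le\mu v_k+Mv_k^2/8\le2\mu v_k$. ∎

**Theorem 1** (Global convergence). *Suppose that Assumption 1 holds and that Algorithm 1 runs without its termination check. Then all but finitely many iterations are nominal, $\nabla F(\tilde x_k)\to0$, and every cluster point of $\{w_k\}$ is a KKT point of (2). If $F$ has bounded sublevel sets, then $\{w_k\}$ is bounded.*

*Proof.* Lemma 5 gives $v_k\to0$, so Lemma 6 applies for all large $k$. Thus $e_k$, $\xi_k$ and $A\tilde x_{k+1}-y_k=e_k+\frac12Ad_k^x$ tend to zero. By (23) and the Lipschitz continuity of $\nabla g$, $\nabla F(\tilde x_{k+1})\to0$. Since $\tilde x_{k+1}-x_k\to0$, the three KKT equations hold at every cluster point. Finally, Lemmas 3 and 5 show that $F(x_k)\le F(x_0)$ and that $e_k$ and $\xi_k$ are bounded, which gives the last claim. ∎

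For a single iteration, the right side of (23) is of order $\beta v_k$. Its leading part is a difference of consecutive residuals, so averaging reduces it by a factor of order $K$. This is the source of the acceleration.

**Lemma 7.** *Let $J$ be a window with average $\hat x$, and let $S=\sum_{k\in J}v_k$. If $MS\le\mu/6$, then*
$$\|\nabla F(\hat x)\|\le\frac{16\beta S}{K^2}+MS^2 .$$

*Proof.* Lemma 6 applies to every $k\in J$. The weights satisfy $p_k\le1/K$, $|p_{k+1}-p_k|=1/K^2$ and $p_j=p_{j+2K}=0$. Summation by parts and (22) give
$$\Big\|\sum_{k\in J}p_k(e_{k+1}-e_k)\Big\|=\Big\|\sum_{k\in J}(p_k-p_{k+1})e_{k+1}\Big\|\le\frac{2S}{K^2},$$
and the same bound holds with $\xi$ in place of $e$. Next,
$$A\tilde x_{k+1}-y_k=\bar e_k-\tfrac12(e_{k+1}-e_k),\qquad\xi_k=\bar\xi_k-\tfrac12(\xi_{k+1}-\xi_k).$$
With $\hat y=\sum_{k\in J}p_ky_k$, these identities and (22) yield
$$\|A\hat x-\hat y\|\le\frac{6S}{K^2},\qquad\Big\|\sum_{k\in J}p_k\xi_k\Big\|\le\frac{6S}{K^2}.$$
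Averaging (23) therefore gives
$$\Big\|\sum_{k\in J}p_k\big(\nabla f(\tilde x_{k+1})+A^\top\nabla g(y_k)\big)\Big\|\le\frac{14\beta S}{K^2}.$$

The points $\tilde x_{k+1}$, $k\in J$, lie on a polygonal path of length at most $S$, and so do the points $y_k$. Two applications of Lemma 2 give
$$\|\nabla f(\hat x)+A^\top\nabla g(\hat y)\|\le\frac{14\beta S}{K^2}+MS^2 .$$
Replacing $\hat y$ by $A\hat x$ adds at most $6LS/K^2\le\beta S/K^2$. ∎

**Theorem 2** (Iteration complexity). *Suppose that Assumption 1 holds. Let $\epsilon>0$, and choose*
$$\beta\ge\max\{16L,25\sqrt{M\epsilon}\},\qquad K=\big\lceil2\beta^{1/2}(M\epsilon)^{-1/4}\big\rceil.\tag{24}$$
*Then Algorithm 1 returns an $\epsilon$-stationary point after at most*
$$2^{14}\,\Delta\beta^{1/2}M^{1/4}\epsilon^{-7/4}+5\beta^{1/2}(M\epsilon)^{-1/4}\tag{25}$$
*iterations. For $\epsilon\le\bar\epsilon$ and $\beta=25L$, this is $\mathcal O(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ with an absolute constant.*

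*Proof.* Put $\Theta=\beta^{1/2}(M\epsilon)^{-1/4}\ge5$, so that $10\le2\Theta\le K\le2.2\Theta$. Let $S_*=K^2\epsilon/(32\beta)$. Then
$$\frac{MS_*}{\mu}=\frac{K^3}{32\Theta^4}\le\frac16,\qquad MS_*^2=\frac{K^4\epsilon}{1024\Theta^4}\le\frac\epsilon2,\qquad\frac{16\beta S_*}{K^2}=\frac\epsilon2 .$$
By Lemma 7, every window with $S\le S_*$ passes the termination check. A window that fails the check thus satisfies
$$\frac\mu8\sum_{k\in J}v_k^2\ge\frac\mu8\cdot\frac{S_*^2}{2K}=\frac{K^2\epsilon^2}{2^{14}\beta}.$$
By Lemma 5, at most $2^{14}\beta\Delta/(K^2\epsilon^2)$ windows fail. Each window has $2K$ iterations, so the total is at most $2^{15}\beta\Delta/(K\epsilon^2)+2K$. This is bounded by (25).

If $\epsilon\le\bar\epsilon$, then $\sqrt{M\epsilon}\le L$ and $(M\epsilon)^{-1/4}\le\Delta M^{1/4}\epsilon^{-7/4}$. The last claim follows. ∎

With a larger penalty the safeguards never act, and we obtain a result for the algorithm of [2] itself.

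**Theorem 3** (Constant parameters). *Suppose that Assumption 1 holds, that $\|\nabla^2f\|\le L_f$ everywhere, and that $\|Ax\|\ge\varsigma\|x\|$ for all $x$, with $\varsigma>0$. Let*
$$\beta=\max\big\{16L,\ 25\sqrt{M\epsilon},\ L_f/\varsigma^2,\ 27\varsigma^{-1}\Delta^{1/2}M^{3/4}\epsilon^{-1/4}\big\},$$
*and let $K$ be as in (24). Run HAP-PRS-SQP (3) from $y_0=Ax_0$, $\lambda_0=-\nabla g(y_0)$, with the parameters (10) and $\rho=1/(5K)$. Then both line searches always accept the unit step. As $\epsilon\to0$, a window average is $\epsilon$-stationary within*
$$\mathcal O\big(\varsigma^{-1/2}\Delta^{5/4}M^{5/8}\epsilon^{-15/8}\big)$$
*iterations.*

*Proof.* Consider Algorithm 1 with model (Q). By Lemma 5, $\hat L_\beta\le F(x_0)$ both at $w_k$ and at $(x_{k+1},y_k,\lambda_k)$. Lemma 3 then bounds $\|e_k\|$ and $\omega_k$ by $4\sqrt{\Delta/\beta}$. Since $Ad_k^x=e_{k+\frac12}-e_k$, we also have $\|d_k^x\|\le8\varsigma^{-1}\sqrt{\Delta/\beta}$. The choice of $\beta$ ensures
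$$\mu\ge\beta^{1/2}(M\epsilon)^{1/4}/2.2\ge12\varsigma^{-1}M\sqrt{\Delta/\beta}.$$
As $\varsigma\le1$, every iteration is nominal. Moreover $\mathcal H_k^x\succ0$, because $\beta\varsigma^2\ge L_f$. So Algorithm 1 coincides with (3) with unit steps.

It remains to check the line searches. By (17), the $x$-step reduces $L_\beta$ by at least $\frac{2\beta}{3K}\|d_k^x\|^2$, and $\|\mathcal H_k^x\|\le3\beta$. For model (Q), the bracket in (20) is at most $\frac\mu6\|d_k^y\|^2$. Hence the $y$-step reduces $L_\beta$ by at least $\frac{r\beta}2\|d_k^y\|^2$, and $\|\mathcal H_k^y\|\le3r\beta$ since $r\ge5/4$. Both tests are therefore passed when $\rho\le\min\{2/(9K),1/6\}$. Substituting $\beta$ into (25) completes the proof. ∎

## 5 Lower bounds

In this section, $\Psi:\mathbb R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$.

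### 5.1 The cost of splitting

For a lower bound it suffices to treat $A=I$. For $h\in\{f,g\}$, call a subspace $W$ *$h$-closed* if $\nabla h(W)\subseteq W$.

**Definition 2.** A *span splitting method* starts from the zero vector. Each iteration consists of an $f$-phase followed by a $g$-phase. Whenever all vectors computed before an $h$-phase lie in an $h$-closed subspace $W$, all vectors computed in that phase also lie in $W$. The output is a linear combination of computed vectors.

If $W$ is $h$-closed, differentiation gives $\nabla^2h(x)W\subseteq W$ for $x\in W$. A phase may therefore contain arbitrarily many gradient evaluations, products or solves with $\nabla^2h(x)+tI$, and linear combinations with arbitrary coefficients. It may also solve strongly convex proximal subproblems exactly, since their minimizer over $W$ is stationary in the whole space.

The class thus contains ADMM, PRS and (3), with any rules for the scalar parameters. It also contains Algorithm 1, apart from its termination check and with one extra iteration to compute $\lambda_0$. For this, minimize (6) over the Krylov space of $\nabla^2f(x_k)$ generated by $\nabla_xL_\beta(w_k)$. That space is invariant, so the minimizer solves (5).

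**Theorem 4.** *There are absolute constants $c_0,c_1>0$ with the following property. For all $L,M,\Delta>0$ and $0<\epsilon\le c_0\bar\epsilon$, there is an instance satisfying Assumption 1, with $A=I$ and $x_0=0$, on which every span splitting method needs at least*
$$c_1\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$$
*iterations to output an $\epsilon$-stationary point. In this instance, whose dimension depends on the parameters, $g$ is a convex quadratic and $\|\nabla^2f\|\le L$.*

The construction combines three known ideas: the monotone links of Carmon et al. [22], Zhou's replacement of each chain variable by a path of coordinates [18], and the odd–even division of a chain between two parties [23].

*Proof.* **Links.** Define
$$\phi(b,a)=\int_a^\infty\Psi(-t)\,dt-\Psi(b)\big(\tfrac\pi2+\arctan a\big).$$
Then $\phi\ge-\pi$, $\phi(b,0)\le0$ and $\nabla\phi(0,0)=0$. Both partial derivatives are nonpositive, and
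$$\partial_a\phi(b,a)=-\Psi(-a)-\frac{\Psi(b)}{1+a^2}\le-\frac15\qquad\text{if }b\ge1,\ a\le2.\tag{26}$$
Let $C\ge1$ bound the norms of the derivatives of $\phi$ of orders one to three.

**The unscaled instance.** For integers $m,T\ge1$, let $z=(z^1,\dots,z^T)$ with $z^i\in\mathbb R^{4m}$. Let $u$ and $u'$ be the normalized indicator vectors of the first $m$ and the last $m$ coordinates of $\mathbb R^{4m}$. Put $a_i=u^\top z^i$, $b_i=u'^\top z^i$ and $b_0=1$. With $E_{ij}(z)=6Cm^2(z^i_{j+1}-z^i_j)^2$ for $1\le j<4m$, set
$$\bar f(z)=\sum_{i=1}^T\phi(b_{i-1},a_i)+\sum_{i=1}^T\sum_{j-m\text{ odd}}E_{ij}(z),\qquad\bar g(z)=\sum_{i=1}^T\sum_{j-m\text{ even}}E_{ij}(z),$$
and $\bar F=\bar f+\bar g$.

The links act on mutually orthogonal subspaces, and so do the terms $E_{ij}$ of one parity. Hence both Hessians are $C$-Lipschitz and have norm at most $25Cm^2$. Also $\bar F(0)-\inf\bar F\le\pi T$.

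**A small gradient forces $b_T\ge1$.** Suppose that $\|\nabla\bar F(z)\|<1/10$. Let $P$ be the Laplacian of the path on $4m$ vertices. The $i$-th block of the gradient is
$$12Cm^2Pz^i+\partial_a\phi(b_{i-1},a_i)\,u+\partial_b\phi(b_i,a_{i+1})\,u',\tag{27}$$
where the last term is absent for $i=T$. Thus $12Cm^2\|Pz^i\|\le\frac1{10}+\sqrt2C\le2C$.

The kernel of $P$ consists of the constant vectors, which are orthogonal to $u-u'$. The smallest positive eigenvalue of $P$ is $4\sin^2\frac\pi{8m}\ge\frac1{4m^2}$. Therefore
$$|a_i-b_i|\le\sqrt2\cdot4m^2\|Pz^i\|\le1 .$$
The inner product of (27) with the positive constant unit vector is at most $\frac12\partial_a\phi(b_{i-1},a_i)$. If $b_{i-1}\ge1$, then (26) forces $a_i>2$, and so $b_i\ge1$. By induction from $b_0=1$, we get $b_T\ge1$.

**Progress per iteration.** For $1\le i\le T$ and $m\le j<3m$, let $W_{ij}$ consist of the vectors supported on blocks $1,\dots,i-1$ and on the first $j$ coordinates of block $i$. Take $z\in W_{ij}$. The gradients of the first $i$ links lie in $W_{ij}$. The later links are evaluated at $(0,0)$, where their gradients vanish. Among the quadratic terms, only $E_{ij}$ can have a gradient outside $W_{ij}$.

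So $W_{ij}$ is $\bar f$-closed when $j-m$ is even and $\bar g$-closed when $j-m$ is odd. In lexicographic order, these $2mT$ subspaces are nested and are alternately $\bar f$-closed and $\bar g$-closed. By induction, all vectors computed in $k\le mT$ iterations lie in the $2k$-th subspace. On that subspace $b_T=0$, and hence $\|\nabla\bar F\|\ge1/10$.

**Scaling.** Let $\vartheta=\sqrt{20M\epsilon/C}$ and $R=20\epsilon/\vartheta$. Define $f=\vartheta R^2\bar f(\cdot/R)$ and $g=\vartheta R^2\bar g(\cdot/R)$, with
$$m=\Big\lfloor\sqrt{L/(25C\vartheta)}\Big\rfloor,\qquad T=\Big\lfloor\frac{\Delta\vartheta}{400\pi\epsilon^2}\Big\rfloor .$$
Both integers are positive if $c_0$ is small. The Hessians have Lipschitz constant at most $C\vartheta/R=M$ and norm at most $L$. The initial gap is at most $\pi T\vartheta R^2\le\Delta$.

Scaling preserves closed subspaces. Hence every output within $mT$ iterations has $\|\nabla F\|\ge\vartheta R/10=2\epsilon$. Finally, $mT\ge c_1\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$ for an absolute constant $c_1$. ∎

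### 5.2 The role of the dual direction

We now consider (3) with unit steps and arbitrary constant parameters
$$\alpha>-1,\qquad\ell,\sigma>0,\qquad\beta\ge L,\qquad r+s\ne0,$$
which may depend on $\epsilon,L,M,\Delta$. We test them on the two problems
$$A=(1,0)^\top,\qquad f(x)=\tfrac c2x^2,\qquad g(y)=-\tfrac c2(y^{(1)})^2,\qquad c\in\{0,L\},\tag{28}$$
where $y^{(1)}$ is the first coordinate of $y\in\mathbb R^2$. Both satisfy Assumption 1, with $F\equiv0$.

**Definition 3.** The parameters are *stable* if, on both problems (28) and from every starting point, the iterates are bounded and the $x$-step does not increase $L_\beta$.

The second requirement holds whenever the line search of [2] accepts the unit step.

**Theorem 5.** *Let $0<\epsilon\le c_0\bar\epsilon$, with $c_0$ a small absolute constant. There is a scalar instance satisfying Assumption 1, with $A=1$, $g=0$, $|f''|\le L$ and $x_0=0$, for which the following holds. Every stable choice of parameters has $r+s>0$. Moreover, if (3) is run with unit steps from $w_0=0$, no convex combination of $x_0,\dots,x_k$ is $\epsilon$-stationary as long as*
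$$k\le\frac{\kappa L\Delta}{112\,\epsilon^2},\qquad\text{where }\kappa=\min\Big\{1,\frac{|r-s|}{r+s}\Big\}.$$
*In particular, $\kappa=1$ whenever $\min\{r,s\}\le0$.*

*Proof.* Divide $f,g,\lambda,\ell,\sigma$ and $\epsilon,L,M,\Delta$ by $\beta$. This changes neither the primal iterates nor the claimed bound, so we may assume $\beta=1$ and $L\le1$. Put
$$\tau=r+s,\qquad a_c=\frac{1+\ell+c}{1+\alpha},\qquad b_c=\frac{1+\sigma-c}{1+\alpha},\qquad Q=\tau(a_0+b_0-1)-rs .$$
Note that $a_c,b_c>0$ and $a_c+b_c=a_0+b_0$.

**Consequences of stability.** On (28), the variables $(x,y^{(1)},\lambda^{(1)})$ obey a linear recurrence. It has a nonzero solution proportional to $z^k$ exactly when the matrix
$$B_c(z)=\begin{pmatrix}a_ct+1+c&-1&-1\\-(1+r)z&b_ct+1+r-c&1\\ \tau z&-(r+sz)&t\end{pmatrix},\qquad t=z-1,$$
is singular. Adding the first column and $c$ times the third column to the second turns it into $t\,(a_c,\ b_c-1-r,\ r+c)^\top$. Hence $\det B_c(z)=tP_c(z)$, where $P_c$ is a quadratic with leading coefficient $a_cb_c$ and
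$$P_c(1)=r^2-c^2+\tau(a_c+b_c-1-r)=Q-c^2 .$$
The second coordinates of $y$ and $\lambda$ do not interact with $x$. Their characteristic polynomial is the lower right $2\times2$ minor of $B_0$, namely
$$N(z)=b_0t^2+(1+\tau)t+\tau .$$

By boundedness, the roots of $P_c$ and $N$ lie in the closed unit disc. These real quadratics are therefore nonnegative at $z=\pm1$. From $N(1)\ge0$, $N(-1)\ge0$ and $P_L(1)\ge0$ we obtain, respectively,
$$\tau>0,\qquad b_0\ge\tfrac12+\tfrac\tau4,\qquad Q\ge L^2.$$
For $c=0$, an $x$-step $d$ changes $L_\beta$ by $(\frac12-a_0)d^2$, so $a_0\ge\frac12$. It follows that $Q\ge\tau^2/4-rs=(r-s)^2/4$. The geometric mean of the two bounds on $Q$ gives
$$Q\ge L|r-s|/2.\tag{29}$$
The remaining claim is trivial if $r=s$, so let $\kappa>0$.

**Motion on a linear function.** Run the method from $w_0=0$ on $f(x)=-\gamma x$, $g=0$, $A=1$, where $\gamma=2\epsilon$. The generating functions $X=\sum_kx_kq^k$, $Y$ and $\Lambda$ of the iterates satisfy
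$$B_0(1/q)\,(X,Y,\Lambda)^\top=(\gamma/(1-q),0,0)^\top .$$
Let $z_1,z_2$ be the roots of $P_0$. Cramer's rule gives
$$X=\frac{\gamma}{(1-z_1q)(1-z_2q)}\left[\frac q{a_0}+\frac{q^2}{a_0b_0(1-q)}+\frac{\tau q^2}{a_0b_0(1-q)^2}\right].$$

We have $|1-z_1||1-z_2|=Q/(a_0b_0)>0$, and we order the roots so that $|1-z_1|\ge\sqrt{Q/(a_0b_0)}$. The coefficients of $(1-z_iq)^{-1}$ have modulus at most $1$. Those of $(1-q)^{-1}(1-z_iq)^{-1}$ have modulus at most $2/|1-z_i|$. In each of the three terms of $X$, the coefficient of $q^k$ is a convolution of two such sequences, with at most $k$ summands. Using $a_0,b_0\ge\frac12$, $Q\ge L^2$, (29) and $L\le1$, we obtain
$$|x_k|\le\gamma k\left[\frac1{a_0}+\frac2{\sqrt{a_0b_0Q}}+\frac{4\tau}Q\right]\le\gamma k\left[2+\frac4L+\frac8{\kappa L}\right]\le\frac{14\gamma k}{\kappa L}.\tag{30}$$

**The instance.** Let $R=\Delta/\gamma$ and $f'(x)=-\gamma(1-\Psi(x/R))$. Then $f(0)-\inf f\le\Delta$, $|f''|=\mathcal O(\epsilon^2/\Delta)$ and $|f'''|=\mathcal O(\epsilon^3/\Delta^2)$. Since
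$$\bar\epsilon\le(L^2/M)^{1/4}(\Delta^{2/3}M^{1/3})^{3/4}=\sqrt{L\Delta},$$
these derivatives are at most $L$ and $M$ when $c_0$ is small. In the original units, this instance does not depend on the parameters of the method.

On $(-\infty,R/2]$ we have $f'=-2\epsilon$. By (30), the iterates stay in this interval for all $k\le\kappa LR/(28\gamma)=\kappa L\Delta/(112\epsilon^2)$, and so do their convex combinations. ∎

**Remark 2.** The parameters of Theorem 3 are stable. Indeed, on the quadratic problems (28), the proofs of (17) and (18) apply with $M=0$ and any starting point, and $\hat L_\beta\ge0$ by Lemma 3. So the increments of this linear iteration are square summable, and therefore decay geometrically. The instance of Theorem 5 also satisfies the hypotheses of Theorem 3. The two theorems thus compare members of one family of algorithms on one class of problems. Equal ascent steps achieve $\mathcal O(\epsilon^{-15/8})$, while the ADMM choice $r=0$ and every stable ascent–descent choice need $\Omega(\epsilon^{-2})$.

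## 6 Conclusions

Under Assumption 1 and for small $\epsilon$, the dimension-free iteration complexity of span splitting methods for (1) is of exact order $\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$. A proximal PRS-SQP iteration attains it with acceleration factor one and two equal, large dual ascent steps. Among the stable constant-parameter iterations of Section 5.2, a nonpositive dual stepsize rules out any improvement on $\epsilon^{-2}$.

The complexity guarantee concerns averaged iterates and requires knowledge of $L$ and $M$. Its constants have not been optimized, and we have not tested the method numerically. We leave open whether the exponent $15/8$ is the best possible with constant parameters, and whether Theorem 5 extends to time-varying dual stepsizes.
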